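# On the Exact Eigenvalue Density for Sums of Correlated Complex Wishart Matrices, and When It Is Elementary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of Wishart matrices govern the sum rate of multiuser multiple-input multiple-output (MIMO) channels. Kumar, Pivaro, Fraidenraich and Dias found the marginal eigenvalue density of such a sum when the weights are positive and all covariance matrices are multiples of the identity. We treat $K$ independent, nonsingular, central complex Wishart matrices with arbitrary positive definite covariances, which need not commute.

For nonzero real weights of either sign, we express the density as an $(L-1)$-fold integral of an explicit elementary function. Here $L$ counts only the covariances that are not multiples of the identity. No integral remains when $L\le1$, and a single one remains when $L=2$.

For positive weights we then determine how far a closed form can be extended. There are three families of covariances for which the density is elementary for all weights. For every other choice of covariances it is non-elementary, in the sense of Liouville, for almost all weights.

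As an application, we obtain the ergodic sum capacity of the Rayleigh multiple access channel in which each user has its own receive correlation and at least as many antennas as the receiver.

**Index Terms:** Sum of Wishart matrices, eigenvalue density, unequal covariances, ergodic sum capacity, elementary functions.

## I. Introduction

### A. Random matrices and the single-user channel

The ergodic capacity of a fading MIMO link is the mean of a linear statistic of the eigenvalues of a random Gram matrix. It is therefore determined by the marginal eigenvalue density, which is how Telatar computed it for uncorrelated Rayleigh fading [1]. Closed forms are also known for one-sided correlation with arbitrary multiplicities [2] and for separable two-sided correlation [3].

### B. Extension to the multiuser case

With several users, the Gram matrix becomes a weighted sum of Wishart matrices. We call a summand *white* if its covariance is a multiple of the identity. Kumar, Pivaro, Fraidenraich and Dias [4, Proposition 1] obtained the marginal density for any number of white summands with positive weights. Their formula is a finite sum of polynomials times exponentials.

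Several neighbouring cases are solved. Kumar treated one white and one correlated summand [5]. The addition formulas of Kuijlaars and Román [6] and Kieburg [7] allow further white summands, and Kumar and Charan treated the difference of two white matrices [8]. The model of Borodin and Péché, in which the inverse covariances differ by multiples of the identity, is also solvable [9], [10]. Auguin, Morales-Jimenez and McKay analysed $2\times2$ channels with an arbitrary variance profile [11].

Kumar asked whether a compact form exists for two arbitrary covariances, and what can be done for more summands [5]. The closest earlier answer is due to Akemann, Checinski and Kieburg [12]. They represented the spectral generating function for two arbitrary covariances by a supermatrix integral, derived an integral for the density, and indicated the extension to more summands. For the density, each summand contributes two commuting and two anticommuting integration variables. This leaves open which integrations can be carried out, and whether a closed form exists.

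### C. On the contribution of this paper

Throughout, the summands are independent, central and complex, and each has at least as many degrees of freedom as its dimension.

Proposition 1 extends the result of [4] to arbitrary positive definite covariances and to weights of either sign. White summands require no integration, and neither does the first correlated summand. Each further correlated summand adds one integration over a bounded range, whatever the dimension.

Proposition 2 shows that the remaining integral cannot, in general, be evaluated in elementary terms. For every fixed dimension and fixed degrees of freedom, it lists all covariances whose density is elementary for a set of positive weights of positive measure. Two of the three families on the list are known to be solvable. We have not found the third family, or any such converse, in the literature.

Section II fixes notation and Section III states the results. Sections IV and V give the application and examples. The proofs are in the appendices.

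## II. Preliminaries

Let $W_k\sim\mathcal{CW}_m(p_k,\Sigma_k)$, $k=1,\dots,K$, be independent, with integers $p_k\ge m$ and positive definite $\Sigma_k$. Thus $W_k=X_kX_k^\dagger$, where the $p_k$ columns of $X_k$ are independent $\mathcal{CN}(0,\Sigma_k)$ vectors. We study

$$\overline W=\sum_{k=1}^K v_kW_k,\qquad v_k=a_k/p_k\in\mathbb R\setminus\{0\}.\tag{1}$$

Its marginal density $P$ is defined by $\mathbb E\operatorname{tr}f(\overline W)=m\int fP\,d\lambda$.

Choose $L\ge1$ and order the summands so that those with $k>L$ are white. Absorbing scalars into the weights, we take $\Sigma_k=I$ for $k>L$. Put

$$A_k=v_k\Sigma_k,\qquad q=\sum_{k\le L}p_k,\qquad p=\sum_{k\le K}p_k,\qquad A_t=\sum_{k\le L}t_kA_k,\qquad t_S=\prod_{k\in S}t_k .$$

The simplex $\Delta=\{t\in[0,1]^L:\sum t_k=1\}$ carries the measure $dt=dt_1\cdots dt_{L-1}$. For $L=1$ it is a point of mass one.

For a matrix $B$, let $\partial_B$ be the derivative in direction $B$, acting on polynomials in a matrix $Y$. For $S\subseteq\{1,\dots,L\}$ define

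$$C_S(Y,G)=\prod_{k\le L}(1-\partial_{A_k})^{p_k-1_S(k)}\;\mathbb E_{\xi\sim\mathcal{CN}(0,G)}\prod_{k\in S}\partial_{A_k\xi\xi^\dagger A_k}\det Y .\tag{2}$$

For invertible $Y$, the quantity under the expectation is $\det Y\,\det[\xi^\dagger A_kY^{-1}A_l\xi]_{k,l\in S}$. By Wick's formula its mean is the finite sum

$$\det Y\sum_{\pi,\pi'}\operatorname{sgn}\pi\prod_{\text{cycles }c\text{ of }\pi'}\operatorname{tr}\prod_{k\in c}\big(A_kY^{-1}A_{\pi(k)}G\big)$$

over pairs of permutations of $S$. Hence $C_S$ is a polynomial in $(Y,G)$, homogeneous of degree $|S|$ in $G$, and is defined for all complex $G$. We define rational functions $F_j$ by

$$F(t,\mu,y)=\sum_S(-1)^{|S|}t_S\frac{C_S\big(yI,(\mu-A_t)^{-1}\big)}{\det(\mu-A_t)}=\sum_{j=0}^mF_j(t,\mu)\,y^j .\tag{3}$$

The summands with $k>L$ enter only through

$$h_l(\lambda)=\prod_{k>L}(1-v_k\partial_\lambda)^{p_k}\lambda^l,\qquad g_j(\mu,\lambda)=-\operatorname{sgn}\lambda\sum_{\theta\lambda>0}\operatorname{res}_\theta\frac{e^{-\theta\lambda}}{(1-\mu\theta)^j\prod_{k>L}(1-v_k\theta)^{p_k}} .\tag{4}$$

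Let $\gamma_k$ be independent unit-scale gamma variables of shapes $p_k$, and put $\eta=\sum_{k>L}v_k\gamma_k$. On $\lambda\ne0$, $g_j(\mu,\cdot)$ is the density of $\eta+\mu\gamma$, where $\gamma$ is an independent gamma variable of shape $j$.

Finally, $\operatorname{Res}_\mu[\varphi R]$ denotes the sum of the residues at the poles of a rational function $R$. These poles will always be real, and a smooth factor $\varphi$ is read through its Taylor expansions. If $R=U/V$ with $V$ monic of degree $n$ and real-rooted, this sum is the divided difference of $\varphi U$ at the roots of $V$. It is therefore continuous in those roots, also when they collide, and is bounded by the maximum of $|(\varphi U)^{(n-1)}|$ on their convex hull.

## III. Proposed Solution

### A. Exact expression for the marginal eigenvalue density

**Proposition 1.** *For positive definite $\Sigma_k$, integers $p_k\ge m$ and nonzero real weights, the marginal density of (1) at $\lambda\ne0$ is*

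$$P(\lambda)=\frac1m\sum_{\substack{n,l\ge0\\ n+l<m}}(q-m+n)!\;h_l(\lambda)\int_\Delta\prod_{k\le L}\frac{t_k^{p_k-1}}{\Gamma(p_k)}\operatorname{Res}_\mu\!\big[\mu^nF_{n+l+1}(t,\mu)\,g_{q-m+n+1}(\mu,\lambda)\big]\,dt .\tag{5}$$

*The residues are taken at the eigenvalues of $A_t$. The integrand is continuous in $t$. For each $t$, on each half-line of $\lambda$, it is a finite sum of polynomials times exponentials.*

*Proof:* See Appendix A.

If all summands are white, we may take $L=1$, and (5) is a finite expression for the density found in [4].

The choice $L=K$ is always allowed. For positive weights and $\lambda>0$ it gives

$$P(\lambda)=\frac{\lambda^{p-m}}m\int_\Delta\prod_{k=1}^K\frac{t_k^{p_k-1}}{\Gamma(p_k)}\operatorname{Res}_\mu\!\big[\mu^{m-p-1}e^{-\lambda/\mu}\,\partial_yF(t,\mu,\lambda)\big]\,dt .\tag{6}$$

In this case $P$ extends to an entire function, and it decays exponentially on the positive axis together with all its derivatives.

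### B. The covariances that admit a closed form

A function is *elementary* if it lies in a field of meromorphic germs obtained from $\mathbb C(\lambda)$ by finitely many adjunctions of algebraic elements, exponentials and logarithms. A much smaller class consists of the finite sums

$$\sum_jb_j\lambda^{n_j}e^{-c_j\lambda},\qquad n_j\in\mathbb Z,\quad b_j,c_j\in\mathbb C.\tag{7}$$

**Proposition 2.** *Fix $m$, integers $p_k\ge m$ and positive definite $\Sigma_1,\dots,\Sigma_K$. Consider the following conditions.*

*(i) All $\Sigma_k$ are proportional to one another.*

*(ii) At most one $\Sigma_k$ is not a multiple of the identity.*

*(iii) $K=2$ and, up to scalar factors, relabelling and a common unitary conjugation,*

$$\Sigma_1=\operatorname{diag}(I_{e_1},cI_{e_2},cI_{e_3}),\qquad\Sigma_2=\operatorname{diag}(I_{e_1},I_{e_2},cI_{e_3}),\qquad c>1,\quad e_1,e_2,e_3\ge1 .$$

*(a) If one of these conditions holds, then $P$ has the form (7) on $\lambda>0$ for all positive weights.*

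*(b) If none holds, then the positive weights for which $P$ is elementary lie in a countable union of proper algebraic subsets of $\mathbb R^K$. In particular, they have Lebesgue measure zero.*

*Proof:* See Appendix B for (a), and Appendices C and D for (b).

Family (i) is the separable model of [3], and family (ii) is covered by [4]–[7]. Exceptional weights in (b) do occur. If $\Sigma_k=(B+b_kI)^{-1}$ and all $v_k$ are equal, we recover the solvable model of [9], [10].

## IV. Application

Consider a multiple access channel with $m$ receive antennas and unit noise. User $k$ has $p_k\ge m$ antennas, power $a_k>0$ and channel matrix $X_k$, known only at the receiver. Thus $\Sigma_k$ is the receive correlation of that user. Isotropic inputs are optimal, by concavity of $\log\det$ and right unitary invariance of each $X_k$. The ergodic sum capacity $\mathbb E\log_2\det(I+\overline W)$ is

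$$\mathcal C_{\rm MAC}=\sum_{n+l<m}(q-m+n)!\int_\Delta\prod_{k\le L}\frac{t_k^{p_k-1}}{\Gamma(p_k)}\operatorname{Res}_\mu\!\big[\mu^nF_{n+l+1}(t,\mu)\,\mathcal G_{n,l}(\mu)\big]\,dt,\tag{8}$$

where

$$\mathcal G_{n,l}(\mu)=\int_0^\infty\log_2(1+\lambda)\,h_l(\lambda)\,g_{q-m+n+1}(\mu,\lambda)\,d\lambda .$$

This follows from (12) in Appendix A, applied to a smooth function that equals $\log_2(1+\lambda)$ on $\lambda\ge0$. The function $\mathcal G_{n,l}$ and its derivatives reduce to finitely many exponential integrals $E_j$, because

$$\int_0^\infty\lambda^ne^{-c\lambda}\ln(1+\lambda)\,d\lambda=\frac{n!\,e^c}{c^{n+1}}\sum_{j=1}^{n+1}E_j(c).$$

For two correlated users and any number of uncorrelated ones, (8) is a single integral over $[0,1]$.

## V. Worked Examples

For $m=2$ and positive weights, (6) becomes

$$P(\lambda)=\frac{\lambda^{p-2}}2\int_\Delta\prod_k\frac{t_k^{p_k-1}}{\Gamma(p_k)}\operatorname{Res}_\mu\left[\frac{e^{-\lambda/\mu}}{\mu^{p-1}}\,\frac{2\lambda-\sum_kp_k\operatorname{tr}A_k-\sum_kt_k\operatorname{tr}\big(A_k^2(\mu-A_t)^{-1}\big)}{\det(\mu-A_t)}\right]dt .$$

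We give two exact checks in place of simulations. For $K=1$ and $A_1=I$, the formula yields the Laguerre density

$$P(\lambda)=\frac{\lambda^{p-2}e^{-\lambda}}{2\Gamma(p)}\big[(\lambda-p+1)^2+p-1\big].$$

For general $K$, we integrate in $\lambda$ and expand at $\mu=\infty$. The moments of $2P$ of orders $0$, $1$ and $2$ come out as

$$2,\qquad\sum_kp_k\operatorname{tr}A_k,\qquad\operatorname{tr}\Big(\sum_kp_kA_k\Big)^2+\sum_kp_k(\operatorname{tr}A_k)^2,$$

in agreement with Wick's formula.

By Proposition 2, already the pair $\operatorname{diag}(1,2)$, $\operatorname{diag}(2,1)$ has a non-elementary density for almost all positive weights. So does the triple $(\Sigma,\Sigma,I)$ for any non-scalar $\Sigma$, although each of its pairs has a closed form.

## VI. Conclusions

For independent nonsingular central complex Wishart matrices, the marginal density of [4] extends to arbitrary positive definite covariances and real weights, with one integration for each correlated summand after the first. For almost all positive weights, the density is elementary exactly in the three families of Proposition 2. We have not classified the exceptional weights, and we do not claim that $L-1$ integrations are necessary when $L\ge3$.

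## Appendix A: Proof of Proposition 1

As in [12], we start from a ratio of characteristic polynomials. We handle its numerator by the rank-one expansion used by Marcus, Spielman and Srivastava [13].

**Lemma 1.** *Let $H$ be a fixed Hermitian matrix and $W=\sum_{k\le L}v_kW_k$, with any integers $p_k\ge1$. For $z\notin\mathbb R$ and $y\in\mathbb C$,*

$$\mathbb E\frac{\det(y-H-W)}{\det(z-H-W)}=\mathbb E_\gamma\sum_S(-1)^{|S|}\gamma_S\frac{C_S\big(y-H,(z-H-A_\gamma)^{-1}\big)}{\det(z-H-A_\gamma)} .\tag{9}$$

*Proof:* Take $\operatorname{Im}z>0$; for the other half-plane replace $\mathrm i$ by $-\mathrm i$. For Hermitian $M$,

$$\det(z-M)^{-1}=(\mathrm i\pi)^{-m}\int_{\mathbb C^m}e^{\mathrm iu^\dagger(z-M)u}\,du .$$

The modulus of the integrand is $e^{-|u|^2\operatorname{Im}z}$, which justifies the interchanges below.

Write $W=\sum_jB_j$, with one rank-one matrix $B_j$ for each Gaussian column. Since $\partial_B^2\det=0$ when $B$ has rank one,

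$$\det(Y-W)=\prod_j(1-\partial_{B_j})\det Y .$$

For a column of summand $k$, put $b_k=u^\dagger A_ku$ and $U_k=A_kuu^\dagger A_k$. Gaussian integration gives

$$\mathbb E\,e^{-\mathrm iu^\dagger B_ju}(1-\partial_{B_j})=\frac1{1+\mathrm ib_k}\Big(1-\partial_{A_k}+\frac{\mathrm i\,\partial_{U_k}}{1+\mathrm ib_k}\Big).$$

Raise this operator to the power $p_k$. Terms containing $\partial_{U_k}^2$ annihilate the determinant. Moreover,

$$(1+\mathrm ib)^{-p_k}=\mathbb Ee^{-\mathrm i\gamma_kb},\qquad p_k(1+\mathrm ib)^{-p_k-1}=\mathbb E\gamma_ke^{-\mathrm i\gamma_kb}.$$

Hence

$$\mathbb E\,e^{-\mathrm iu^\dagger Wu}\det(Y-W)=\mathbb E_\gamma\,e^{-\mathrm iu^\dagger A_\gamma u}\prod_k(1-\partial_{A_k})^{p_k-1}\big(1-\partial_{A_k}+\mathrm i\gamma_k\partial_{U_k}\big)\det Y .$$

Set $Y=y-H$, expand the product over subsets $S$, and integrate in $u$. This Gaussian integral has formal covariance $\mathrm i(z-H-A_\gamma)^{-1}$, and Wick's formula applies by analytic continuation. The term $S$ acquires the factor $\mathrm i^{2|S|}$, which gives (9). ∎

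Define the polynomial in $y$

$$\Lambda_H(z,y)=\frac1{z-y}\Big(1-\frac{\det(y-H)}{\det(z-H)}\Big),\qquad\text{so that}\quad\Lambda_H(z,z)=\operatorname{tr}(z-H)^{-1}.$$

The next lemma is a form of the kernel transformations in [6], [7].

**Lemma 2.** *If $x\sim\mathcal{CN}(0,I)$, $v$ is real and $\gamma$ is standard exponential, then*

$$\mathbb E\,\Lambda_{H+vxx^\dagger}(z,y)=\mathbb E\,(1-v\partial_y)\Lambda_H(z-v\gamma,y).\tag{10}$$

*Proof:* Put $z'=z-v\gamma$ and $\Lambda=\Lambda_H(z',y)$, and let $Q=1-(z'-y)\Lambda$ be the corresponding ratio of determinants. The resolvent identity gives

$$Q\operatorname{tr}\big[(y-H)^{-1}(z'-H)^{-1}\big]=\frac{(\partial_{z'}+\partial_y)Q}{z'-y}=-(\partial_{z'}+\partial_y)\Lambda .$$

By Lemma 1 for one white column, the mean ratio for $H+vxx^\dagger$ is $\mathbb E[(1-v\partial_y)Q+\gamma v^2(\partial_{z'}+\partial_y)\Lambda]$. Subtracting this from $1$ leaves

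$$(z-y)\,\mathbb E(1-v\partial_y)\Lambda+v\,\mathbb E\big[(1-\gamma)\Lambda-\gamma v\,\partial_{z'}\Lambda\big].$$

The last expectation equals $\int_0^\infty\partial_\gamma(\gamma e^{-\gamma}\Lambda)\,d\gamma=0$. ∎

We now prove (5). Write $(\gamma_1,\dots,\gamma_L)=rt$, where $r$ is a gamma variable of shape $q$ and $t$ is an independent Dirichlet vector. For $H=0$, the right side of (9) is $\mathbb E\,r^{-m}F(t,z/r,y)$, and it equals $1$ at $y=z$. Therefore

$$\mathbb E\,\Lambda_W(z,y)=\mathbb E\,r^{-m}\sum_{n+l<m}F_{n+l+1}(t,z/r)\,z^ny^l .$$

Add the remaining white columns one at a time using (10), and then set $y=z$. This gives

$$\mathbb E\operatorname{tr}(z-\overline W)^{-1}=\mathbb E\,r^{-m}\sum_{n+l<m}F_{n+l+1}\Big(t,\frac{z-\eta}r\Big)(z-\eta)^nh_l(z).\tag{11}$$

The function $R(z)$ under the last expectation is rational with real poles. It is $O(1/z)$, because $F_j=O(\mu^{-m})$. Thus $R(z)=\operatorname{Res}_x[R(x)/(z-x)]$. Substituting $x=\eta+r\mu$, we obtain, for $f(x)=(z-x)^{-1}$,

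$$\mathbb E\operatorname{tr}f(\overline W)=\sum_{n+l<m}\mathbb E\,r^{1-m+n}\operatorname{Res}_\mu\!\big[\mu^nF_{n+l+1}(t,\mu)\,(fh_l)(\eta+r\mu)\big].\tag{12}$$

By the divided-difference bound, the quantity under the expectation is at most $C\|f\|_{C^N}\,r^{1-m}(1+r+|\eta|)^{N'}$ in modulus, for fixed $C,N,N'$. This is integrable because $q\ge m$.

Every $f\in C_c^\infty(\mathbb R)$ is a $C^N$ limit of linear combinations of the functions $(z-\cdot)^{-1}$, by Poisson smoothing and Riemann sums. So (12) holds for such $f$. By cutoffs and dominated convergence, it also holds for smooth $f$ whose derivatives grow at most polynomially.

The characteristic function $\phi(\mu,\tau)$ of $\eta+\mu\gamma$ satisfies $|\partial_\mu^a\partial_\tau^b\phi|\le C_{ab}(1+|\tau|)^{a-b}$ for bounded real $\mu$. Integration by parts in the Fourier inversion then shows that $g_j$ is jointly smooth on $\lambda\ne0$, including at $\mu=0$. Its $\mu$-derivatives have rational Fourier transforms, so they are sums of polynomials times exponentials on each half-line.

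For $f\in C_c^\infty(\mathbb R\setminus\{0\})$ we may now average (12) first over $r$ and $\eta$, using

$$\mathbb E\,r^{1-m+n}(fh_l)(\eta+r\mu)=\frac{(q-m+n)!}{\Gamma(q)}\int f(\lambda)h_l(\lambda)\,g_{q-m+n+1}(\mu,\lambda)\,d\lambda .$$

The factor $\Gamma(q)$ cancels the one in the Dirichlet density, and (5) follows. There is no mass at zero, since $\det\overline W$ is a nonzero polynomial in the Gaussian variables. ∎

## Appendix B: Separating the weights, and proof of Proposition 2(a)

From now on the weights are positive and, unless stated otherwise, $L=K$. For $s\in\mathbb R^K$ put

$$w_k=1/v_k,\qquad\Sigma_s=\sum_ks_k\Sigma_k,\qquad D(s)=\det(I-\Sigma_s),\qquad G(s)=(I-\Sigma_s)^{-1}.$$

The set $Z=\{s\in[0,\infty)^K:D(s)=0\}$ is compact. If $R$ is a polynomial divided by a power of $D$, define a distribution supported on $Z$ by

$$\langle[R],\varphi\rangle=-\int_\Delta\operatorname{Res}_\zeta\big[\zeta^{K-1}(R\varphi)(\zeta\theta)\big]\,d\theta .$$

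This is $\int R\varphi\,ds$ over the orthant, with each radial integral replaced by minus its sum of residues. Residues are invariant under rescaling of $\zeta$. Hence any other simplex cutting the orthant may replace $\Delta$, with the corresponding Jacobian.

In (6), substitute $\mu=1/\zeta$ and $s_k=\zeta v_kt_k$, so that $\zeta=w\cdot s$. This gives

$$P(\lambda)=\frac{\lambda^{p-m}}m\prod_k\frac{w_k^{p_k}}{\Gamma(p_k)}\sum_S(-1)^{|S|}w_S\Big\langle\Big[\frac{s_S\prod_ks_k^{p_k-1}\;\partial_\lambda C_S(\lambda I,G)}D\Big],e^{-\lambda w\cdot s}\Big\rangle .$$

Expanding the operators in (2) over multi-indices $\alpha$, we have

$$C_S(\lambda I,G)=w_S^{-2}\sum_\alpha w^{-\alpha}\lambda^{m-|S|-|\alpha|}c_{S,\alpha}(G),\qquad c_{S,0}(G)=\mathbb E_\xi\det[\xi^\dagger\Sigma_k\Sigma_l\xi]_{k,l\in S}.$$

The polynomials $c_{S,\alpha}$ are homogeneous of degree $|S|$ and do not depend on $w$. Define

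$$R_{S,\alpha}=\frac{s_S\prod_ks_k^{p_k-1}\;c_{S,\alpha}(G)}D,\qquad T=\sum_{|S|+|\alpha|<m}(-1)^{|S|}(m-|S|-|\alpha|)\prod_k\partial_{s_k}^{\,m-\alpha_k-1_S(k)}\,[R_{S,\alpha}] .$$

Then $T$ is supported on $Z$, is **independent of the weights**, and satisfies

$$P(\lambda)=\frac1{m\lambda}\prod_k\frac{(\lambda w_k)^{p_k-m}}{\Gamma(p_k)}\;\big\langle T,e^{-\lambda w\cdot s}\big\rangle .\tag{13}$$

*Proof of Proposition 2(a).* Case (ii) is Proposition 1 with $L=1$. For the other cases, note that the integral over a simplex of $e^{-\lambda w\cdot s}$ times a polynomial in $(s,\lambda)$ has the form (7), by repeated integration. By (13), it suffices to reduce each $\langle[R_{S,\alpha}],e^{-\lambda w\cdot s}\rangle$ to such integrals.

In case (i), rescale so that all $\Sigma_k$ are equal. Then $D$ and $G$ depend only on $\zeta=\sum_ks_k$, and each residue has the required form.

In case (iii), let

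$$\ell_1=1-s_1-s_2,\qquad\ell_2=1-cs_1-s_2,\qquad\ell_3=1-cs_1-cs_2 .$$

Each $R_{S,\alpha}$ is a linear combination of the functions

$$s_S\,s_1^{p_1-1}s_2^{p_2-1}\prod_j\ell_j^{-e_j-d_j},\qquad d_j\ge0,\quad\sum_jd_j=|S|.$$

Compute the residue at $\ell_i=0$ using that line as the cross-section. It involves at most $e_i+d_i-1$ radial derivatives. So for $j\ne i$ the power of $\ell_j$ in the denominator is at most

$$e_i+e_j+|S|-1\le m-2+|S| .$$

On $\ell_i=0$, each other $\ell_j$ is a nonzero constant or a multiple of one coordinate $s_k$, and different $j$ never give the same coordinate. Since $K=2$, we have $m-2+|S|\le p_k-1+1_S(k)$ for both $k$. The numerator therefore cancels the denominator, and the residue is a polynomial times $e^{-\lambda w\cdot s}$. ∎

We also need the leading part of $T$. Call a point of $Z$ *regular* if its coordinates are positive and, nearby, $\Sigma_s$ has only one distinct eigenvalue $\nu(s)$ close to $1$. Its multiplicity $e$ is then locally constant, and $\nu$ and its eigenprojection $\Pi$ are analytic. Write

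$$\ell=1-\nu,\qquad D=\ell^eD_1,\qquad\nu_k=\partial_{s_k}\nu .$$

Differentiating $\Sigma_s\Pi=\nu\Pi$ shows that $\nu_k=u^\dagger\Sigma_ku>0$ for every unit vector $u$ in the range of $\Pi$.

**Lemma 3.** *In analytic coordinates $(\tau,\ell)$ near a regular point, $T=\sum_{j\le J}T_j(\tau)\delta^{(j)}(\ell)$, where the $T_j$ are analytic and $J=Km+e-1$. The leading coefficient is*

$$T_J=\frac{(-1)^J}{(e-1)!}\,\frac{\prod_ks_k^{p_k-1}\nu_k^m}{D_1}\,\sigma,\qquad\sigma=\sum_S(-1)^{|S|}(m-|S|)\frac{s_S}{\nu_S}\,\mathbb E_u\det[u^\dagger\Sigma_k\Sigma_lu]_{k,l\in S},\tag{14}$$

*with $u$ uniform on the unit sphere of the eigenspace. If the $\Sigma_k$ commute, then $\sigma=1$. If $K=2$, then $\sigma\to1$ along regular points as $s_2\to0$.*

*Proof:* For analytic $a$, the definition gives $[a\,\ell^{-n-1}]=a\,(-1)^n\delta^{(n)}(\ell)/n!$ locally. Since $G-\Pi/\ell$ is analytic, $R_{S,\alpha}$ has a pole of order at most $e+|S|$. Its contribution to $T$ thus has order at most $J-|\alpha|$, so only $\alpha=0$ contributes to $T_J$. Formula (14) follows from $\partial_{s_k}\delta^{(n)}(\ell)=-\nu_k\delta^{(n+1)}(\ell)$ and

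$$c_{S,0}(\Pi)=\frac{(e+|S|-1)!}{(e-1)!}\,\mathbb E_u\det[u^\dagger\Sigma_k\Sigma_lu]_{k,l\in S}.$$

In the commuting case $\Sigma_ku=\nu_ku$. The determinants with $|S|\ge2$ vanish, and $\sigma=m-(m-1)\sum_ks_k\nu_k=1$.

For $K=2$, the $\nu_k$ are bounded below, so the terms containing $s_2$ tend to zero. The relation $s_1\Sigma_1u=u-s_2\Sigma_2u$ gives $s_1|\Sigma_1u|^2/\nu_1\to1$. Hence $\sigma\to m-(m-1)=1$. ∎

## Appendix C: An elementary density has the form (7)

**Lemma 4.** *For positive weights, if $P$ is elementary, then it has the form (7).*

*Proof:* We use two classical theorems.

1. If $R(t,\zeta)$ is rational and has no pole for $t\in\Delta$ and $\zeta$ in a domain, then $\int_\Delta R\,dt$ is of Nilsson class [14], [15]. It is therefore annihilated by a nonzero $\Phi\in\mathbb C[\zeta]\langle\partial_\zeta\rangle$ whose singular points, including $\infty$, are all regular.
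2. For such a $\Phi$, let $\widehat\Phi$ be obtained by $\zeta\mapsto-\partial_\lambda$, $\partial_\zeta\mapsto\lambda$. Then $\widehat\Phi$ has no singular points other than $0$ and $\infty$, and $0$ is at worst regular singular. The exponential factors of its formal solutions at $\infty$ have the form $e^{-c\lambda}$ [16].

Put $\zeta=1/\mu$ in (6), write the residues as an integral over one fixed closed contour, and integrate by parts to absorb the powers of $\lambda$. This gives $P(\lambda)=\oint e^{-\lambda\zeta}\int_\Delta R\,dt\,d\zeta$ with $R$ rational. Hence $\widehat\Phi P=0$ for an operator as above.

Suppose $P$ lies in an elementary tower $\mathcal F$. We use derivations in the manner of Ax [17]. Each transcendental step of the tower supplies a pair $u_i=e^{b_i}$, in which one member is new and the other lies in the preceding field. For a derivation $X$ of $\mathcal F$, put $\omega_i(X)=Xu_i/u_i-Xb_i$.

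Extending step by step, we see that a derivation over $\mathbb C(\lambda)$ is uniquely determined by the values $\omega_i(X)$, and that these can be prescribed freely. Choose $\partial_j$ with $\omega_i(\partial_j)=\delta_{ij}$. We have

$$\omega_i(d/d\lambda)=0,\qquad\omega_i([X,Y])=X\omega_i(Y)-Y\omega_i(X).$$

Hence the $\partial_j$ commute with one another and with $d/d\lambda$. They span all derivations over $\mathbb C(\lambda)$, so their common kernel is the field $\mathcal K$ of algebraic functions in $\mathcal F$.

The solutions of $\widehat\Phi y=0$ in $\mathcal F$ form a finite-dimensional complex space, preserved by the $\partial_j$. Decompose $P$ into joint generalized eigenspaces, and choose a joint eigenvector $\vartheta$ in each. Then

$$P=\sum_\vartheta\vartheta\,y_\vartheta,\qquad\vartheta'/\vartheta\in\mathcal K,\qquad y_\vartheta\in\mathcal N_d$$

for some $d$. Here $\mathcal N_d$ consists of the elements annihilated by every product of $d+1$ of the $\partial_j$.

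Every element of $\mathcal N_d$ is obtained from algebraic functions by sums, products and integrations. This is clear for $\mathcal N_0=\mathcal K$. For $d\ge1$, the map $y\mapsto(\partial^\alpha y)_{|\alpha|=d}$ is $\mathcal K$-linear, has components in $\mathcal K$, commutes with $d/d\lambda$, and has kernel $\mathcal N_{d-1}$. Its image is stable under differentiation, so the reduced echelon basis of the image is constant. Preimages of that basis have derivatives in $\mathcal N_{d-1}$ and span $\mathcal N_d$ modulo $\mathcal N_{d-1}$. Induction proves the assertion.

Continue these functions to a neighbourhood of $\infty$, avoiding their finitely many singular points. Polynomials in $\log\lambda$ with convergent Puiseux coefficients are closed under integration. We obtain

$$P=\sum_Qe^{Q}u_Q .$$

The $Q$ are distinct polynomials without constant term in a root of $\lambda$. Each $u_Q$ is a finite sum of terms $\lambda^a(\log\lambda)^j$ times functions holomorphic at $\infty$.

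The $e^Q$ are linearly independent over such functions. So each $e^Qu_Q$ solves $\widehat\Phi y=0$, and $Q=-c\lambda$ by the second theorem. Since $P$ is single-valued, the same independence makes each $u_Q$ single-valued, hence meromorphic at $\infty$. By the second theorem again, $u_Q$ extends to $\mathbb C\setminus\{0\}$ with at most a pole at $0$. It is therefore a Laurent polynomial. ∎

## Appendix D: Proof of Proposition 2(b)

Suppose that the positive weights with elementary $P$ are not contained in a countable union of proper algebraic sets. We show that (i), (ii) or (iii) holds.

Let $\rho_w$ be the projection, or Radon transform, of $T$, defined by $\langle\rho_w,\varphi\rangle=\langle T,\varphi(w\cdot s)\rangle$. The same notation is used for any nonempty subfamily of the summands.

### Step 1: Passing to all weights and all subfamilies

For integers $N,n\ge0$, let $V_{N,n}$ be the set of $v\in\mathbb R^K$ for which some nonzero polynomial $B$ of degree at most $n$ satisfies

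$$\mathbb E\operatorname{tr}f_j\Big(\sum_kv_kW_k\Big)=0\quad\text{for all }j\ge n,\qquad f_j(\lambda)=\lambda^NB(-\partial_\lambda)\lambda^j .\tag{15}$$

These are linear equations for $B$ whose coefficients are polynomials in $v$. So $V_{N,n}$ is defined by the vanishing of minors, and is algebraic.

Let $v\ne0$ have nonnegative entries, and apply (6) to the summands with $v_k>0$. After integration by parts, (15) says that the moments of orders $j\ge n$ of $B(\partial_\lambda)(\lambda^NP)$ on $(0,\infty)$ vanish. This function decays exponentially, so (15) is equivalent to $B(\partial_\lambda)(\lambda^NP)=0$.

By Lemma 4, every positive $v$ with elementary $P$ lies in some $V_{N,n}$. Our assumption forces $V_{N,n}=\mathbb R^K$ for some $N,n$. Thus $\lambda^NP$ is a sum of polynomials times exponentials, for every subfamily and all positive weights.

By (13), after increasing $N$, the same holds for the Laplace transform of $\rho_w^{(N)}$. Hence $\rho_w^{(N)}$ is annihilated by multiplication by a nonzero polynomial. We have proved:

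**(H)** *For a fixed $N$, every subfamily and all positive $w$, the distribution $\rho_w^{(N)}$ has finite support. In particular, $\rho_w$ is piecewise polynomial off a finite set.*

### Step 2: The covariances commute

Consider a subfamily of two summands. By Rellich's theorem [18, Ch. II], the eigenvalues of a Hermitian pencil can be chosen analytic in a real parameter. So $Z$ is a finite union of analytic arcs joining the two axes, and all but finitely many of its points are regular.

The Motzkin–Taussky theorem [19] states that Hermitian $\Sigma_1,\Sigma_2$ commute if all eigenvalues of $s_1\Sigma_1+s_2\Sigma_2$ are linear forms in $s$. If our pair does not commute, some arc is therefore curved. We show that a tangent to it produces a half-integer singularity. The same obstruction appears for polynomially integrable bodies in even dimensions [20].

An irreducible algebraic curve other than a line has finitely many inflection points, finitely many bitangents and finitely many tangents through a given point. It also shares only finitely many tangents with any other irreducible curve. By this and Lemma 3, we can choose a regular point $s^0$ on the curved arc, near $s_2=0$, with the following properties:

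- The curvature at $s^0$ is nonzero, and $T_J(s^0)\ne0$.
- The tangent at $s^0$ meets $Z$ elsewhere only transversally, at regular points.

Take $w=\nabla\nu(s^0)$, which has positive entries. The tangent is the line $w\cdot s=1$. Use a partition of unity to study $\rho_w(r)$ near $r=1$. At a transversal intersection, $(w\cdot s,\ell)$ are local coordinates, so the contribution is smooth.

Near $s^0$, the function $w\cdot s-\nu(s)$ vanishes to exactly second order along the ray through $s^0$. There are therefore analytic coordinates $(\tau,\ell)$ with $w\cdot s=1-\ell\pm\tau^2$. Absorb the Jacobian into the coefficients $T_j$, which keeps $T_J(0)\ne0$. For small $\epsilon=\pm(r-1)>0$, the contribution to $\rho_w$ is

$$\sum_{j\le J}(-\partial_r)^j\,\frac{T_j(\sqrt\epsilon)+T_j(-\sqrt\epsilon)}{2\sqrt\epsilon}.$$

This grows like a nonzero multiple of $\epsilon^{-J-1/2}$, contradicting (H). Hence all the $\Sigma_k$ commute.

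For a commuting family, let $x_i\in(0,\infty)^K$ be the distinct joint eigenvalues, with multiplicities $e_i$. Put $\ell_i=1-x_i\cdot s$ and $\mathcal H_i=\{\ell_i=0\}$. In affine coordinates $(\tau,\ell_i)$, the coefficients of $T$ on $\mathcal H_i$ are rational, with poles only on the other hyperplanes. By Lemma 3,

$$T_J=C\prod_ks_k^{p_k-1}\prod_{j\ne i}\ell_j^{-e_j}\quad\text{on }\mathcal H_i,\qquad C\ne0.\tag{16}$$

Call $x_i$ and $x_j$ *compatible* if they are proportional or differ in exactly one coordinate. The first case means that $\mathcal H_i\cap\mathcal H_j$ is empty, and the second that it lies in a coordinate hyperplane. For an incompatible pair, (16) therefore has a pole along $\mathcal H_i\cap\mathcal H_j$.

### Step 3: Two summands

Consider again a subfamily of two summands. Suppose $x_i,x_j$ are incompatible, and let $O'$ be the point $\mathcal H_i\cap\mathcal H_j$. Choose positive $w$ such that $w\cdot s$ separates the finitely many points where the lines meet one another or the axes.

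Off the images of these points, $\rho_w$ is a sum of rational functions $\rho_i$, one for each line. Each is restricted to the image of that line's segment in the quadrant. Writing $w\cdot s=r_0+\kappa_1\tau+\kappa_2\ell_i$ and integrating by parts, we find

$$\rho_i(r_0+\kappa_1\tau)=C'\sum_{n\le J}(\kappa_2/\kappa_1)^n\,T_n^{(n)}(\tau),\qquad C'\ne0 .$$

Since $T_J^{(J)}$ has a pole at $O'$, the principal part of this sum is a nonzero polynomial in $\kappa_2/\kappa_1$. After excluding finitely many more directions $w$, the function $\rho_i$ has a pole at $w\cdot O'$.

Let $O$ be an axis point of $\mathcal H_i$. The rational functions that represent $\rho_w$ on the two sides of $w\cdot O$ differ by $\sum\pm\rho_{i'}$, summed over the lines through $O$. Among these lines only $\mathcal H_i$ contains $O'$. So this difference has a pole at $w\cdot O'$, whereas (H) makes it a polynomial. We conclude that all pairs are compatible.

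In logarithmic coordinates, the points $x_i$ thus determine only the directions $(1,0)$, $(0,1)$ and $(1,1)$. If the points are collinear, (i) or (ii) holds.

Four non-collinear points determine at least four directions. This is clear if three of them are collinear, and otherwise three directions would give a parallelogram with parallel diagonals. The only remaining possibility is a triangle with one side in each of the three directions, which is (iii). This proves the result for $K=2$, and for every pair in a larger family.

### Step 4: Three or more summands

We first prove the following for the full family.

**Claim.** *If $x_{ik}$ is the largest eigenvalue of $\Sigma_k$ and $x_{jk}<x_{ik}$, then $x_i$ and $x_j$ are compatible.*

Let $O$ be the point of $\mathcal H_i$ on the $k$th axis, so that $O\notin\mathcal H_j$. On the open set of positive $w$ with $w_k$ sufficiently small relative to the other entries, $O$ minimizes $w\cdot s$ over $Z$. Move the origin to $O$. Then $\rho_w$ is supported in $[0,\infty)$.

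By (H), $\rho_w^{(N)}=0$ on some interval $(0,\epsilon)$. For fixed $\epsilon$ this condition is closed in $w$. Baire's theorem therefore gives one $\epsilon>0$ that works on an open ball of vectors $w$.

On $(-\infty,\epsilon)$, the distribution $\rho_w^{(N)}$ is supported at $0$, and its order is bounded independently of $w$. Hence $\partial_r^nr^{N+n}\partial_r^N\rho_w=0$ there, for a fixed $n$. This operator equals $b(\partial_rr)$ for a nonzero polynomial $b$. Projection intertwines $\mathcal E=\sum_l\partial_{s_l}s_l$ with $\partial_rr$. So $T'=b(\mathcal E)T$ satisfies

$$\langle T',\varphi(w\cdot s)\rangle=0$$

for all $w$ in the ball and all smooth $\varphi$ with support in $(-\infty,\epsilon)$.

We now use a standard support argument for the Radon transform (cf. [21]). Differentiation in $w$ gives $\langle T',s^\alpha\varphi^{(|\alpha|)}(w\cdot s)\rangle=0$. Every admissible $\varphi$ has admissible antiderivatives of all orders, obtained by integrating from the right. So all moments of the compactly supported distribution $\varphi(w\cdot s)T'$ vanish. It follows that $T'=0$ near $O$.

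In linear coordinates $(\tau,\ell_i)$, each $\delta^{(n)}(\ell_i)$ is homogeneous. Thus $\tilde b(\tau\cdot\partial_\tau)T_J=0$ for a nonzero polynomial $\tilde b$. This holds on an open part of $\mathcal H_i$, and hence identically, since $T_J$ is rational.

On a generic line through $O$ in $\mathcal H_i$, the function $T_J$ therefore solves an Euler equation, and has no pole except possibly at $O$. If $x_i,x_j$ were incompatible, such a line would meet $\mathcal H_j$ at a pole of (16) different from $O$. This proves the claim.

Now let $K\ge3$, and suppose that (i) and (ii) both fail. At least two covariances are then non-scalar.

Suppose first that all non-scalar covariances are proportional. Since (i) fails, some covariance is scalar. Choose $k$ with $\Sigma_k$ non-scalar, and $i,j$ as in the claim. Then $x_i$ and $x_j$ differ in at least two coordinates and agree in another. They are incompatible, a contradiction.

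Otherwise two non-scalar covariances, say $\Sigma_1$ and $\Sigma_2$, are not proportional. By Step 3 they have the form (iii). Choose joint eigenvalues $x_1,x_2,x_3$ whose first two coordinates are $(1,1)$, $(c,1)$ and $(c,c)$. By the claim they are pairwise compatible. So $x_1,x_2$ differ only in the first coordinate, $x_2,x_3$ differ only in the second, and $x_3=cx_1$. Comparing third coordinates gives $c=1$, again a contradiction. ∎
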